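# Hierarchical Polling Is Nearly Optimal among Span Algorithms for Strongly Convex and Strongly Monotone Problems on Every Directed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent policy evaluation leads to distributed minimization and saddle-point problems, and hierarchical schemes on directed graphs have been proposed to solve them with fewer transmissions. We determine how few are possible in the standard span model, with common randomness and unrestricted dimension. Consider any directed network of $N$ mutually reachable agents with arbitrary link costs, a condition number $\kappa\ge12$, and an accuracy $\epsilon\le1/100$. Up to a factor $O(\log^2N)$ in each direction, the least expected cost is $(C+\sqrt\kappa\,\Lambda_2)\log(1/\epsilon)$ for smooth strongly convex minimization, and $(C+\kappa\Lambda_\infty)\log(1/\epsilon)$ for smooth strongly convex-strongly concave saddle-point problems. Here $C$ is the cost of connecting all agents, and $\Lambda_2,\Lambda_\infty$ measure the cost of estimating a single average on the network. The upper bounds are attained by a hierarchical method in which one root polls larger random groups at lower frequencies. The lower bounds use a new tensor construction and apply to algorithms with no root at all. As a consequence, every span algorithm can be replaced by a mixture of hierarchical ones with at most $O(\log^3N)$ times its worst-case expected traffic on each link.

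## 1. Introduction

In multi-agent reinforcement learning, agents evaluate a policy by jointly minimizing a projected Bellman error, often in primal-dual form (Du et al., 2017; Wai et al., 2018). Ren & Haupt (2019) proposed giving the agents unequal roles in this task. Their method pulls parameters along one directed graph and pushes gradients along another, and the two graphs need only share a root. They measured communication by the number of transmissions and reported savings of 17% to 25% per iteration. Their proposal raises two questions. How many transmissions does a given directed network really need? Is a hierarchy with a common root the right way to achieve that number?

This paper answers both questions up to logarithmic factors, for span algorithms on smooth problems that are strongly convex or strongly convex-strongly concave. The answer comes from a problem that involves no optimization: a root must estimate the average of $N$ vectors by polling a subset of the agents. The largest product of polling budget and unavoidable error is a number $\Lambda$ that depends only on the network and on how the vectors are normalized. We show that $\Lambda$ is the price of one unit of $\sqrt\kappa$ in minimization, and of one unit of $\kappa$ in saddle-point problems. A single root suffices to pay this price on every network.

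The possible saving is polynomial in $N$. Take unit link costs and omit logarithms. Every schedule fixed in advance needs order $N\kappa$ transmissions for saddle-point problems, however its mixing matrices are designed. On a one-way torus the optimum is $N+\sqrt N\kappa$. On a ring the optimum remains $N\kappa$.

The main difficulty is the lower bound. On a directed network, the best estimate of an average may use correlated samples and negative weights, and an algorithm may run many computations in parallel without a center. We address the first issue with a hard instance whose solution consists of tensor products of averages, so that each step of progress requires a new estimate. We address the second by showing that all useful parallel work on this instance can be connected to one root at logarithmic overhead.

**Related Work** Optimal numbers of communication *rounds* on undirected graphs, in the worst case over graphs with a given spectral gap, are known for minimization (Scaman et al., 2017; Kovalev et al., 2020) and for monotone problems (Kovalev et al., 2022). Our algorithm model follows these papers and Arjevani & Shamir (2015). Nabli & Oyallon (2023) count individual link activations, and their guarantee is at least of order $N\sqrt\kappa$. Tyurin (2026) studies bandwidth constraints, and Luo et al. (2026) study rounds for distributed saddle problems. Pulling and pushing over directed graphs is due to Pu et al. (2018) and Xin & Khan (2018), and You & Pu (2025) specialize it to spanning trees. We know of no earlier matching bounds on transmissions for general directed networks.

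On a star, transmissions correspond to oracle calls for a finite sum. Variance reduction then gives $N+\sqrt{N\kappa}$ for minimization (Allen-Zhu, 2018) and $N+\sqrt N\kappa$ for monotone problems (Alacaoglu & Malitsky, 2022). The second rate is optimal when smoothness holds only on average (Han et al., 2024). For individually smooth components, the best lower bound we know is $N+\kappa$ (Xie et al., 2020). Corollary 2 closes this gap for span algorithms.

Our method combines several known devices: nested gradient differences (Zhou et al., 2018), attraction to reference points (Allen-Zhu, 2018; Alacaoglu & Malitsky, 2022), several time scales (Lan & Ouyang, 2021), an optimistic correction (Malitsky & Tam, 2020), and random debiasing (Rhee & Glynn, 2015). The duality in Lemma 1 is a standard idea in information-based complexity (Traub et al., 1988). The lower bound builds the chain of Nesterov (2004) out of the creation operators of free probability (Voiculescu et al., 1992), and it uses region growing (Leighton & Rao, 1999).

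**Notation** Let $[N]:=\{1,\dots,N\}$ and $n:=\lceil\log_2N\rceil$. A *family* $a=(a_1,\dots,a_N)$ consists of $N$ Euclidean vectors. We write
$$\bar a:=\frac1N\sum_ia_i,\qquad \|a\|_2:=\Big(\frac1N\sum_i\|a_i\|^2\Big)^{1/2},\qquad \|a\|_\infty:=\max_i\|a_i\|,$$
and $a(S):=\operatorname{span}\{a_i:i\in S\}$. The standard basis vectors are $\mathbf e_i$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Problem Formulation

This section introduces the two problem classes and the communication model.

**Policy Evaluation** With linear features, agent $i$ forms empirical matrices $\widehat{\mathbf A}_i$ and $\widehat{\mathbf D}_i\succ0$ and a reward vector $\widehat{\boldsymbol b}_i$. Its regularized mean squared projected Bellman error (MSPBE) is the maximum over $w$ of
$$J_i(\theta,w)=w^\top\widehat{\mathbf A}_i\theta-\widehat{\boldsymbol b}_i^\top w-\tfrac12w^\top\widehat{\mathbf D}_iw+\tfrac\rho2\|\theta\|^2. \tag{1}$$
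In Ren & Haupt (2019) all agents observe one trajectory. The matrices then coincide, and one averaging of the $\widehat{\boldsymbol b}_i$ determines the solution. Repeated communication becomes an issue when agents hold different data (Macua et al., 2015; Cassano et al., 2021). With private dual variables, they minimize the average of their local MSPBEs. With a shared dual variable, they seek the saddle point of $\frac1N\sum_iJ_i$, which minimizes the MSPBE of the pooled data. For $\rho>0$, these tasks belong to the following classes.

**Problem Classes** Agent $i$ holds an $L$-Lipschitz map $F_i$ on a Euclidean space of arbitrary finite dimension. The average $F:=\frac1N\sum_iF_i$ is $\mu$-strongly monotone:
$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2.$$
Its zero is $z^*\ne0$, and $\kappa:=L/\mu$.

- **Minimization, $\mathcal P_2$.** Here $F_i=\nabla f_i$ with $f_i$ convex, and $f:=\frac1N\sum_if_i$. The error is $\operatorname{err}(z):=\frac{f(z)-f(z^*)}{f(0)-f(z^*)}$. Put $K:=\sqrt\kappa$.
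- **Saddle points, $\mathcal P_\infty$.** Here $z=(\theta,w)$ and $F_i=(\nabla_\theta J_i,-\nabla_wJ_i)$, where $J_i$ is any convex-concave function. The error is $\operatorname{err}(z):=\|z-z^*\|^2/\|z^*\|^2$. Put $K:=\kappa$.

The index $p\in\{2,\infty\}$ denotes the class throughout.

**Communication Model** The network is a digraph $G=(V,E)$ with arc costs $c_{uv}\ge0$. The agents are $[N]\subseteq V$, and any other nodes are relays. In a *span algorithm*, each node has a memory, which is a linear subspace and is initially $\{0\}$. A run is a finite sequence of the following operations.

1. At no cost, agent $i$ adds $F_i(z)$ or $(I+tF_i)^{-1}(z)$ to its memory, for any $z$ in its memory and any $t>0$. In $\mathcal P_\infty$, any node may also split a stored $(\theta,w)$ into $(\theta,0)$ and $(0,w)$.
2. At cost $c_{uv}$, node $u$ sends a vector from its memory over the arc $(u,v)$, and $v$ adds it to its memory.

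Finally, each agent outputs a vector $z_i$ from its memory. The algorithm has *accuracy* $\epsilon$ if $\mathbb E\max_i\operatorname{err}(z_i)\le\epsilon$ on every instance. Let $\mathrm{OPT}_p$ be the infimum of the worst-case expected cost over all span algorithms with accuracy $\epsilon$ on $\mathcal P_p$.

*Remark* 1. Our lower bound on $\mathrm{OPT}_p$ allows every choice to be random and to depend on the entire instance. Our algorithm needs much less. Its schedule and coefficients are drawn from common randomness, independently of the data.

## 3. Algorithm and Analysis

We first define the network quantities that govern the cost.

**Definition 3.1.** *For an agent $r$ and $S\subseteq[N]$, the polling cost $c_r(S)$ is the least cost of an arc set that contains a path from $r$ to $i$ and a path from $i$ to $r$ for every $i\in S$. Put $C:=c_r([N])$, which does not depend on $r$.*

The function $c_r$ is monotone and subadditive.

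**Definition 3.2.** *With $a$ ranging over families in $\mathbb R^N$, define*
$$e_{p,r}(\Gamma):=\sup_{\|a\|_p\le1}\ \min_{S:\,c_r(S)\le\Gamma}\operatorname{dist}\big(\bar a,a(S)\big),\qquad \Lambda_p:=\min_{r\in[N]}\ \sup_{\Gamma>0}\ \Gamma\,e_{p,r}(\Gamma). \tag{2}$$

Thus $e_{p,r}(\Gamma)$ is the error left in an average after one poll of cost $\Gamma$. It is at most $1$ and vanishes for $\Gamma\ge C$. The family $a_i=\mathbf e_i$ shows that it is at least $1/N$ for $\Gamma<C$. Hence
$$C/N\le\Lambda_\infty\le\Lambda_2\le C. \tag{3}$$

**Proposed Method** Let $r$ attain the minimum in (2). For each level $\ell\ge0$, Lemma 1 provides a law $\mathcal D_\ell$ of weights $\xi\in\mathbb R^N$ such that, for every family $a$,
$$\mathbb E\xi_i=\frac1N,\qquad \mathbb E\Big\|\sum_i\xi_ia_i-\bar a\Big\|^2\le4^{-\ell}\|a\|_p^2,\qquad \mathbb E\,c_r(\operatorname{supp}\xi)\le50\cdot2^\ell\Lambda_p. \tag{4}$$
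Each call
$$\operatorname{Poll}_\ell(x,y):=\sum_i\xi_i\big(F_i(x)-F_i(y)\big)$$
uses a fresh $\xi\sim\mathcal D_\ell$. The root sends $x$ and $y$ down an out-tree, and partial sums return along an in-tree. This costs at most $3c_r(\operatorname{supp}\xi)$. Similarly, an exact evaluation of $F$ costs at most $2C$.

The root keeps reference points on $H+1$ time scales. For a sequence $(z_t)$, put $z_t^{[\ell]}:=z_0$ if $t<2^\ell$. Otherwise let $z_t^{[\ell]}$ be the average of $z_{t'-2^\ell+1},\dots,z_{t'}$, where $t'=2^\ell\lfloor t/2^\ell\rfloor$. Then $z_t^{[0]}=z_t$, and $z_t^{[\ell]}$ changes only at multiples of $2^\ell$. Put
$$\beta_\ell:=2^{-\ell},\qquad B:=\sum_{\ell=0}^H\beta_\ell,\qquad \tilde z_t:=\frac1B\sum_{\ell=0}^H\beta_\ell z_t^{[\ell]}.$$
The same notation applies to a second sequence $(y_t)$.

---

**Algorithm 1** Hierarchical Polling

**Input:** The root $r$ and the laws $\mathcal D_\ell$. Let $T$ be the least power of two with $T\ge56nK$. Set $H=\min\{n,\log_2T\}$ and $\eta=1/(7\mu K)$. Set $\alpha=1/(7K)$ if $p=2$, and $\alpha=1$ if $p=\infty$. Set $\hat z=0$.

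**Repeat** for $\lceil\log_2(1/\epsilon)\rceil$ epochs:

1. Set $z_{-1}=z_0=y_0=\hat z$.
2. **For** $t=0,\dots,T-1$:
   - If $2^H$ divides $t$, set $h_H=F(y_t^{[H]})$.
   - For each $\ell<H$ such that $2^\ell$ divides $t$, set $h_\ell=\operatorname{Poll}_\ell(y_t^{[\ell]},y_t^{[\ell+1]})$.
   - If $p=\infty$, set $h'=\operatorname{Poll}_0(z_t,z_{t-1})$.
   - If $p=2$, set $x_t=\alpha z_t+(1-\alpha)\tilde y_t$ and $h'=\operatorname{Poll}_0(x_t,y_t)$.
   - With $g_t=h'+\sum_{\ell=0}^Hh_\ell$, update
$$z_{t+1}=\tilde z_t-\frac\eta Bg_t,\qquad y_{t+1}=\alpha z_{t+1}+(1-\alpha)\tilde y_t. \tag{5}$$
3. Set $\hat z=\frac1T\sum_{t=1}^Ty_t$.

**Output:** The root broadcasts $\hat z$.

---

A poll at level $\ell$ has expected cost $O(2^\ell\Lambda_p)$ and is reused for $2^\ell$ steps. Its error is therefore correlated with the iterates that use it. The attraction toward $z_t^{[\ell]}$ in (5) absorbs this correlation.

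The analysis uses two conditions.

**Assumption 1.** There are $N\ge2$ agents, each can reach every other in $G$, and $C>0$.

**Assumption 2.** $\kappa\ge12$ and $0<\epsilon\le1/100$.

**Theorem 1.** *Under Assumptions 1 and 2, for $p\in\{2,\infty\}$, Algorithm 1 has accuracy $\epsilon$ on $\mathcal P_p$ and expected cost*
$$O\Big(\big(C+n^2K\Lambda_p\big)\log\frac1\epsilon\Big). \tag{6}$$
*Conversely, the optimal cost among all span algorithms satisfies*
$$\mathrm{OPT}_p=\Omega\Big(C+\Big(\frac C{n^2}+\frac{K\Lambda_p}n\Big)\log\frac1\epsilon\Big). \tag{7}$$

Because Theorem 1 holds for all link costs, the hierarchy is also nearly optimal on all links at once.

**Corollary 1.** *Let $N\ge2$ and let Assumption 2 hold. Suppose a span algorithm has accuracy $\epsilon$ on $\mathcal P_p$ and, on every instance, uses each arc $e$ at most $x_e$ times in expectation. Then a random mixture of versions of Algorithm 1 has the same accuracy and uses each arc $O(n^3x_e)$ times in expectation.*

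The next result shows the limit of schedules fixed in advance. It covers every predetermined sequence of mixing matrices.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $N\ge4$ and unit arc costs. Suppose a span algorithm has accuracy $\epsilon$ on $\mathcal P_p$, and its sequence of arcs is deterministic and independent of the local functions. Then it makes $\Omega(NK\log(1/\epsilon))$ transmissions.*

On a star, the factor $1/n$ multiplying $K\Lambda_p$ in (7) can be removed.

**Corollary 2.** *Under Assumption 2, a single-machine span algorithm with accuracy $\epsilon$ on $\mathcal P_\infty$, with $N\ge2$ individually $L$-smooth components, needs $\Omega(N+\sqrt N\kappa\log(1/\epsilon))$ component gradient or proximal calls in expectation, in the worst case.*

*Remark* 2. The hard instances are least-squares problems for $p=2$ and bilinearly coupled quadratics for $p=\infty$. Their dimension is exponential in the length of the underlying chain, and we do not claim that they arise from on-policy trajectories. The results concern transmissions, not latency. We also do not claim that the laws $\mathcal D_\ell$ can be computed efficiently on every digraph.

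All proofs are in the Appendix.

## 4. Examples

We now evaluate the network quantities in several cases.

**Proposition 1.** *In (a)–(c), all $N\ge2$ nodes are agents, $G$ is strongly connected, and every arc has cost $1$. Thus $N\le C\le2N$.*

*(a) If $G$ has diameter $D$, then $\sqrt{N/8}\le\Lambda_\infty\le\Lambda_2\le\sqrt{8ND}$.*

*(b) If $G$ is obtained from the two-way ring by deleting arcs, then $\Lambda_\infty\ge N/32$.*

*(c) If $G$ is the one-way torus $\mathbb Z_m^2$, with arcs that add $1$ to one coordinate, then $\Lambda_2\le8\sqrt N$.*

*(d) Let the agents form an $m\times m$ array, with $m\ge2$. Add a hub and one relay for each row and each column. The arc from the hub to each such relay costs $1$. The arcs from a relay to the agents on its line, and from each agent to the hub, are free. Then $\Lambda_2\le4$.*

*Table 1.* Transmissions for span algorithms, omitting factors of $\log N$ and $\log(1/\epsilon)$. Here $K=\sqrt\kappa$ for minimization and $K=\kappa$ for saddle points.

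| Network | Any fixed schedule | Optimum |
|---|---|---|
| Ring, with any arcs deleted that keep it strongly connected | at least $NK$ | $NK$ |
| One-way torus | at least $NK$ | $N+\sqrt NK$ |
| Any digraph of polylogarithmic diameter | at least $NK$ | $N+\sqrt NK$ |

For the networks in the table, one may take $\mathcal D_\ell$ to be the empirical weights of $4^\ell$ independent uniform agents. Example (d) shows why the general theorem needs Definition 3.2. There, variance $1/m$ costs $\Omega(m)$ with independent samples, but only $O(\sqrt m)$ with correlated samples and signed weights.

## A. Lemmata to Prove Theorem 1

Assumptions 1 and 2 are in force, and we write $\Lambda:=\Lambda_p$. The upper bound needs two lemmata.

**Lemma 1.** *If $r$ attains the minimum in (2), then for every $\ell\ge0$ there is a finitely supported law $\mathcal D_\ell$ satisfying (4).*

**Lemma 2.** *In an epoch of Algorithm 1, with $R:=\|z_0-z^*\|$,*
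$$2\eta\sum_{t<T}\langle g_t,z_{t+1}-z^*\rangle\le(H+1)R^2-\|z_T-z^*\|^2-\sum_{\ell=0}^H\beta_\ell\sum_{t<T}\|z_{t+1}-z_t^{[\ell]}\|^2.$$

For the lower bound, we first find a family whose mean cannot be estimated cheaply even to constant relative error.

**Lemma 3.** *For every agent $r$ there are $\Gamma\in(0,C)$ and a family $a$ in $\mathbb R^N$ such that, with $\sigma:=\|\bar a\|$,*
$$\|a\|_p\le1,\qquad 0<\sigma\le\tfrac14,\qquad \|a\|_\infty\le1/\sigma,\qquad \sigma\Gamma\ge3\Lambda/64,$$
*and $\operatorname{dist}(\bar a,a(S))\ge\sigma/5$ whenever $c_r(S)\le\Gamma$.*

The next lemma supplies the root. Walks may have length zero, and consecutive visits may occur at the same node.

**Lemma 4.** *There are an agent $r$ and sets $U^+,U^-,X,Y\subseteq[N]$, each of size at least $N/4$, with the following property. For $E'\subseteq E$, let $S(E')$ be the set of agents $i$ such that some walk in $E'$ visits*
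$$U^+,\ X,\ Y,\ i,\ X,\ Y,\ U^-$$
*in this order. Then $c_r(S(E'))\le(2n+1)\sum_{e\in E'}c_e$.*

**Phases and Words** Given a run and a budget $\Gamma'>0$, scan its transmissions in order. Add them to the current *phase* as long as the phase costs at most $\Gamma'$. The first transmission that would exceed the budget belongs to no phase, and a new phase starts after it. If there are $m$ phases, the run costs at least $(m-1)\Gamma'$. Let $E_j$ be the set of arcs used in phase $j$.

A word $(i_1,\dots,i_k)$ of agents is *admissible* if it has labels $1\le j_1\le\dots\le j_k\le m$ with the following property: whenever $j_l=j_{l+1}$, the set $E_{j_l}$ contains a walk from $i_l$ to $i_{l+1}$.

Let $a^1,a^2,\dots$ be families in $\mathbb R^N$ whose means all have norm $\sigma>0$. The *tensor* of the word is $a^1_{i_1}\otimes\dots\otimes a^k_{i_k}$. Let $\mathcal M_k$ be the span of the tensors of admissible words of length $k$. Define the unit vectors
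$$v_k:=\sigma^{-k}\,\bar a^1\otimes\dots\otimes\bar a^k,\qquad v_0:=1.$$

**Lemma 5.** *Suppose $\|a^k\|_p\le1$ for all $k$. If $p=2$, suppose also that $\|a^k\|_\infty^2\le\kappa/12$. Then there are an instance in $\mathcal P_p$ and a number $q\in(0,1)$ with*
$$\ln(1/q)\le\frac{12}{\sigma K},\qquad \frac1q\le1+\frac2\sigma, \tag{8}$$
*for which the following holds. If a run gives some node a vector of error at most $2\epsilon$, and $\operatorname{dist}^2(v_k,\mathcal M_k)\ge\vartheta$ for all $k\ge k_0$, then $\vartheta q^{2k_0}\le5\epsilon$.*

For $U\subseteq[N]$ with $|U|\ge\sigma N$, let $\chi^U$ be the family equal to $(\sigma N/|U|)\mathbf e_1$ on $U$ and to zero elsewhere. Its mean has norm $\sigma$, and $\|\chi^U\|_\infty\le1$.

**Lemma 6.** *Take $r,U^\pm,X,Y$ from Lemma 4. Suppose $0<\|\bar a\|=\sigma\le1/4$ and $\operatorname{dist}^2(\bar a,a(S))\ge\pi\sigma^2$ whenever $c_r(S)\le\Gamma$, where $\pi\in(0,1]$. Let $a^1,a^2,\dots$ repeat the block*
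$$\chi^{U^+},\ \chi^X,\ \chi^Y,\ a,\ \chi^X,\ \chi^Y,\ \chi^{U^-}.$$
*If a run has $m$ phases with budget $\Gamma'=\Gamma/(2n+1)$, then*
$$\operatorname{dist}^2(v_k,\mathcal M_k)\ge\pi^m\quad(k\ge7m),\qquad \operatorname{dist}^2(v_k,\mathcal M_k)\ge\tfrac12\quad(k\ge7\lceil2m/\pi\rceil).$$

## B. Proofs of the Lemmata

**Proof of Lemma 1.** Put $u:=(1/N,\dots,1/N)$. The Gram matrices of families with $\|a\|_p\le1$ form a compact convex set $\mathcal Q$, and each is the Gram matrix of a family in $\mathbb R^N$. Fix $\Gamma>0$. By (2), for each $Q\in\mathcal Q$ there is $\zeta\in\mathbb R^N$ with $c_r(\operatorname{supp}\zeta)\le\Gamma$ and
$$(\zeta-u)^\top Q(\zeta-u)<2\Lambda^2/\Gamma^2.$$
The inequality is strict, so by compactness finitely many vectors $\zeta$ serve all $Q$. Its left side is linear in $Q$. The minimax theorem therefore gives a random $\zeta$, supported on this finite set, such that
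$$\mathbb E\Big\|\sum_i\zeta_ia_i-\bar a\Big\|^2\le\frac{2\Lambda^2}{\Gamma^2}\|a\|_p^2\quad\text{for all }a. \tag{9}$$

It remains to remove the bias. Put $\Gamma_j:=5\cdot2^{\ell+j}\Lambda$, and let $J\ge0$ be the first index with $\Gamma_J\ge C$. For $j<J$, let $\zeta^j$ satisfy (9) with budget $\Gamma_j$. Put $\zeta^J:=u$. Take Bernoulli variables $I_j$ with means $3^{-j}$, independent of each other and of the $\zeta^j$, and set
$$\xi:=\zeta^0+\sum_{j<J}3^jI_j(\zeta^{j+1}-\zeta^j).$$
Then $\xi-u=\sum_{j<J}(3^jI_j-1)(\zeta^{j+1}-\zeta^j)$. Given the $\zeta^j$, these terms are independent and centered. Thus $\mathbb E\xi=u$. By (9) and the triangle inequality in $L^2$,
$$\mathbb E\Big\|\sum_i\xi_ia_i-\bar a\Big\|^2\le\sum_j3^j\,\frac{9\Lambda^2}{2\Gamma_j^2}\|a\|_p^2\le\frac{18}{25}\,4^{-\ell}\|a\|_p^2.$$
Subadditivity gives $\mathbb E\,c_r(\operatorname{supp}\xi)\le\Gamma_0+\sum_j3^{-j}\cdot3\Gamma_j\le10\Gamma_0$. ∎

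**Proof of Lemma 2.** By (5), $\eta g_t=\sum_\ell\beta_\ell(z_t^{[\ell]}-z_{t+1})$. Hence
$$2\eta\langle g_t,z_{t+1}-z^*\rangle=\sum_\ell\beta_\ell\Big(\|z_t^{[\ell]}-z^*\|^2-\|z_{t+1}-z^*\|^2-\|z_{t+1}-z_t^{[\ell]}\|^2\Big).$$
Fix $\ell$ and sum over a block $t_0\le t<t_0+2^\ell$, where $2^\ell$ divides $t_0$. By convexity, the first two terms contribute at most
$$\|z_{t_0}^{[\ell]}-z^*\|^2-\|z_{t_0+2^\ell}^{[\ell]}-z^*\|^2.$$
These bounds telescope to $R^2-\|z_T^{[\ell]}-z^*\|^2$. Sum over $\ell$, keeping the subtracted endpoint term only for $\ell=0$. ∎

**Proof of Lemma 3.** By (2), there are $\Gamma_0,e>0$ with $\Gamma_0e\ge\Lambda/2$ and a family $a^{(0)}$ with $\|a^{(0)}\|_p\le1$ such that
$$\operatorname{dist}\big(\bar a^{(0)},a^{(0)}(S)\big)\ge e\quad\text{whenever }c_r(S)\le\Gamma_0.$$
Given $a^{(j)}$, put $\rho_j:=\|\bar a^{(j)}\|$. Look for a set $S_j$ with
$$c_r(S_j)\le\frac{\Gamma_0e}{2\rho_j},\qquad \operatorname{dist}\big(\bar a^{(j)},a^{(j)}(S_j)\big)<\frac{\rho_j}2.$$
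If one exists, obtain $a^{(j+1)}$ by projecting every vector onto $a^{(j)}(S_j)^\perp$. Then $\rho_{j+1}<\rho_j/2$, and $\rho_{j+1}$ is the distance from $\bar a^{(0)}$ to $a^{(0)}(S_0\cup\dots\cup S_j)$.

We have $\rho_0\ge e$. If $\rho_j\ge e$, the union above costs at most
$$\sum_{l\le j}\frac{\Gamma_0e}{2\rho_l}\le\frac{\Gamma_0e}{\rho_j}\le\Gamma_0,$$
so $\rho_{j+1}\ge e$. The process must therefore stop. Let $\rho_*$ be the norm of the final mean, and put $\Gamma:=\Gamma_0e/(2\rho_*)$. Then $\rho_*\Gamma\ge\Lambda/4$, and every set of cost at most $\Gamma$ leaves distance at least $\rho_*/2$. In particular, $\Gamma<C$.

Now replace each vector of norm greater than $4/\rho_*$ by zero. Since the mean squared norm is at most $1$, the mean moves by at most $\rho_*/4$. The spans can only shrink, so the distances remain at least $\rho_*/4$. Finally, divide the family by $4$. The result has $\sigma\le1/4$ and $3\rho_*/16\le\sigma\le5\rho_*/16$. Its vectors have norm at most $1/\rho_*\le1/\sigma$, and its distances are at least $\rho_*/16\ge\sigma/5$. ∎

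**Proof of Lemma 4.** Let $\mathrm d(u,v)$ be the least cost of a path from $u$ to $v$, and extend it to sets by taking minima. Choose $X,Y\subseteq[N]$ of size at least $N/4$ to maximize $\delta:=\mathrm d(X,Y)$.

We claim that, for some agent $r$, both
$$U^+:=\{i\in[N]:\mathrm d(r,i)\le n\delta\}\quad\text{and}\quad U^-:=\{i\in[N]:\mathrm d(i,r)\le n\delta\}$$
have size at least $N/4$. Suppose not. Reversing all arcs if necessary, at least $N/2$ agents have $|U^+|<N/4$. Call them small.

Start with $W=[N]$ and $X'=\emptyset$. While $|W|>N/2$, choose a small agent $r'\in W$ and put $W_j:=\{i\in W:\mathrm d(r',i)\le j\delta\}$. Since $|W_0|\ge1$ and $2^n\ge N$, some $j<n$ has $|W_{j+1}|\le2|W_j|$. Add $W_j$ to $X'$ and delete $W_{j+1}$ from $W$.

Each step deletes fewer than $N/4$ agents, and at least half of them enter $X'$. At the end, $|X'|\ge N/4$ and $|W|>N/4$. The triangle inequality gives $\mathrm d(X',W)>\delta$. This contradicts the choice of $\delta$ and proves the claim.

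Let $E'$ have cost $\Gamma'$. If $\delta=0$, add free paths from $r$ to all of $U^+$ and from all of $U^-$ to $r$. This shows $c_r(S(E'))\le\Gamma'$.

If $\delta>0$, define for $0\le\tau<\delta$
$$E'_\tau:=\{(u,v)\in E':\mathrm d(X,u)\le\tau<\mathrm d(X,v)\}.$$
An arc belongs to $E'_\tau$ for a set of values $\tau$ of length at most its cost. Hence $|E'_\tau|\le\Gamma'/\delta$ for some $\tau$. Every walk in $E'$ from $X$ to $Y$ uses an arc of this set.

For each arc of $E'_\tau$ whose tail is reachable in $E'$ from $U^+$, choose one such starting node and add a cheapest path from $r$ to it. For each arc of $E'_\tau$ whose head reaches $U^-$ in $E'$, choose one such ending node and add a cheapest path from it to $r$. The added paths cost at most $2n\delta|E'_\tau|\le2n\Gamma'$.

The walk defining any $i\in S(E')$ uses an arc of the first kind before visiting $i$, and an arc of the second kind afterward. The enlarged arc set therefore connects $r$ to $i$ and $i$ to $r$. ∎

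**Proof of Lemma 5.** Put $\lambda:=L/12\ge\mu$. Let $s:=\sigma\lambda$ if $p=\infty$, and $s:=\sigma\sqrt{\lambda\mu}$ if $p=2$. Define $q\in(0,1)$ by
$$s(1/q-q)=2\mu. \tag{10}$$
Then $\sinh\ln(1/q)=\mu/s$. Since $s/\mu\ge\max\{\sigma,\sigma K/12\}$, the bounds (8) follow. Also $s\le\lambda$, so $2\mu\le s/q\le3\lambda$.

Choose $\bar k\ge1$ with $q^{2\bar k}\le\epsilon$. We work in the space $\bigoplus_{k=0}^{\bar k}(\mathbb R^N)^{\otimes k}$ and call its summands *layers*. We will arrange that
$$z^*=\sum_{k=0}^{\bar k}q^kv_k.$$
Put $b:=(s/q)v_0$. Let $T_i$ send $x$ in layer $k-1$ to $x\otimes a_i^k$, and let it vanish on the last layer.

*The instance for $p=\infty$.* Let $M$ multiply the last layer by $s/q$ and every other layer by $2\mu$. Define
$$F_i(z):=Mz+\lambda(T_i^\top-T_i)z-b.$$
Since $\|T_i\|\le1$, this map is $5\lambda$-Lipschitz and $\mu$-strongly monotone. Its skew-symmetric part exchanges odd and even layers. Take these as $\theta$ and $w$. Then $F_i$ is the saddle operator of a convex-concave quadratic with bilinear coupling.

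The average of the $T_i$ sends $v_{k-1}$ to $\sigma v_k$, and its transpose sends $v_k$ to $\sigma v_{k-1}$. So layer $k$ of $F(z^*)$ is $q^kv_k$ times
$$\begin{cases}2\mu+sq-s/q,&k<\bar k,\\ s/q-s/q,&k=\bar k.\end{cases}$$
For $k=0$, the term $-s/q$ comes from $b$. Both expressions vanish by (10). Moreover, $\|z^*\|^2\le1/(1-q^2)$.

*The instance for $p=2$.* Put $u_i^k:=a_i^k/\|a_i^k\|$, or zero if $a_i^k=0$. Define $\widehat T_i$ like $T_i$, with $u_i^k$ in place of $a_i^k$. For $1\le k\le\bar k$, set
$$t_i^k:=\sqrt\lambda\,q\,\langle u_i^k,\bar a^k/\sigma\rangle+\sqrt\mu\,\|a_i^k\|,\qquad (B_iz)_{k-1}:=\sqrt\lambda\,(\widehat T_i^\top z)_{k-1}-t_i^kz_{k-1},$$
where the subscript $k-1$ selects a layer. Let $M$ multiply layer $k<\bar k$ by $\mu(2-\|a^{k+1}\|_2^2)$ and the last layer by $s/q$. Define
$$f_i(z):=\tfrac12\|B_iz\|^2+\tfrac12\langle z,Mz\rangle-\langle b,z\rangle.$$
The hypothesis on $\|a^k\|_\infty$ gives $|t_i^k|\le2\sqrt\lambda$, so $\|B_i\|\le3\sqrt\lambda$. The Hessian of $f_i$ thus lies between $\mu I$ and $12\lambda I=LI$.

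Direct substitution gives $(B_iz^*)_{k-1}=-\sqrt\mu\,\|a_i^k\|q^{k-1}v_{k-1}$. Applying $B_i^\top$ and averaging yields
$$\frac1N\sum_i(B_i^\top B_iz^*)_k=q^kv_k\Big[-\frac sq\mathbf 1_{k\ge1}+\big(sq+\mu\|a^{k+1}\|_2^2\big)\mathbf 1_{k<\bar k}\Big].$$
Adding $Mz^*-b$ gives zero by (10), so $z^*$ minimizes $f$. Also
$$f(0)-f(z^*)=\tfrac12\langle b,z^*\rangle=\frac{\mu}{1-q^2}.$$

In both classes, we conclude that
$$\operatorname{err}(z)\ge\frac{1-q^2}2\|z-z^*\|^2. \tag{11}$$

*What the nodes can know.* Let $\mathcal M(j,v)$ be spanned by $v_0$ and the tensors of words of length at most $\bar k$ that have an admissible labeling with two further properties. All labels are at most $j$. If the last label equals $j$, then the last letter reaches $v$ in $E_j$.

Deleting the last letter preserves these properties. If $v$ is an agent, so does appending $v$ with label $j$. The linear part of $F_v$ sends a word tensor to a combination of itself and the tensors obtained by these two operations. Hence it leaves $\mathcal M(j,v)$ invariant.

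This finite-dimensional space contains $b$, so it is invariant under $F_v$ and its resolvents. It is also invariant under splitting into odd and even layers. Finally, $\mathcal M(j,u)\subseteq\mathcal M(j,v)$ for $(u,v)\in E_j$, and $\mathcal M(j,u)\subseteq\mathcal M(j+1,v)$ for all $u,v$. By induction, the memory of $v$ during phase $j$ lies in $\mathcal M(j,v)$.

Every stored vector therefore has its layer $k$ in $\mathcal M_k$. If $k_0\le\bar k$, then (11) gives
$$2\epsilon\ge\frac\vartheta2\big(q^{2k_0}-q^{2\bar k+2}\big).$$
Since $\vartheta\le1$, this implies $\vartheta q^{2k_0}\le5\epsilon$. If $k_0>\bar k$, the conclusion follows from $q^{2\bar k}\le\epsilon$. ∎

**Proof of Lemma 6.** For $j\le m$, let $P_j$ be the orthogonal projection onto $a(S(E_j))$. Put $P_j:=0$ for $j>m$. By Lemma 4, $c_r(S(E_j))\le\Gamma$. Therefore
$$\|(I-P_j)\bar a/\sigma\|^2\ge\pi\quad\text{for all }j. \tag{12}$$

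Fix $h$ and $k\ge7h$. For $\omega\in\{0,1\}^h$, define counters $\nu_l:=1+\omega_1+\dots+\omega_{l-1}$. Define an orthogonal projection $\Pi_\omega$ on $(\mathbb R^N)^{\otimes k}$ as follows. On the fourth factor of block $l\le h$, it acts as $P_{\nu_l}$ if $\omega_l=0$, and as $I-P_{\nu_l}$ if $\omega_l=1$. On all other factors it is the identity.

Two different strings give complementary projections at their first differing position. The $\Pi_\omega$ thus have orthogonal ranges, and
$$\Pi:=\sum_{\omega_1+\dots+\omega_h\ge m}\Pi_\omega$$
is an orthogonal projection.

We show that $\Pi$ annihilates $\mathcal M_k$. Suppose $\Pi_\omega$ does not annihilate the tensor of some admissible word. Then each letter in a position of type $\chi^U$ belongs to $U$. Let $\tau_l$ be the last label in block $l$, and put $\tau_0:=1$.

We claim that $\nu_{l+1}\le\tau_l$ for $0\le l\le h$. This holds for $l=0$. Assume $\nu_l\le\tau_{l-1}$, so that $\nu_l\le\tau_l$.

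- If $\nu_l<\tau_l$, then $\nu_{l+1}\le\nu_l+1\le\tau_l$.
- If $\nu_l=\tau_l$, all labels in block $l$ equal $\nu_l$. Its seven letters then lie on one walk in $E_{\nu_l}$, so its fourth letter $i$ belongs to $S(E_{\nu_l})$. Thus $(I-P_{\nu_l})a_i=0$, which forces $\omega_l=0$ and $\nu_{l+1}=\tau_l$.

The claim gives $1+\sum_l\omega_l\le m$. Hence $\Pi\mathcal M_k=\{0\}$, and
$$\operatorname{dist}^2(v_k,\mathcal M_k)\ge\|\Pi v_k\|^2.$$

Since $v_k$ is a product of unit vectors, $\|\Pi_\omega v_k\|^2$ is the probability of the outcome $\omega$ in a sequence of trials. Trial $l$ has conditional success probability $\|(I-P_{\nu_l})\bar a/\sigma\|^2$, which is at least $\pi$ by (12). So $\|\Pi v_k\|^2$ is the probability of at least $m$ successes in $h$ trials.

For $h=m$, this probability is at least $\pi^m$. The expected waiting time for $m$ successes is at most $m/\pi$. For $h=\lceil2m/\pi\rceil$, Markov's inequality therefore gives probability at least $1/2$. ∎

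## C. Proof of Theorem 1

### C.1. The upper bound

We show that each epoch halves the expected error. Condition on its starting point, and put
$$Z_\ell:=\beta_\ell\sum_{t<T}\mathbb E\|z_{t+1}-z_t^{[\ell]}\|^2.$$
For $\ell<H$, let
$$\varepsilon_t^\ell:=h_\ell-F(y_t^{[\ell]})+F(y_t^{[\ell+1]})$$
be the error of the poll in use at time $t$. Define $\varepsilon'_t$ in the same way for $h'$.

The points $y_t^{[\ell]}$, $y_t^{[\ell+1]}$ and $z_t^{[\ell]}$ were determined before the weights of that poll were drawn. By (4),
$$\begin{aligned}\mathbb E\langle\varepsilon_t^\ell,z_{t+1}-z^*\rangle&=\mathbb E\langle\varepsilon_t^\ell,z_{t+1}-z_t^{[\ell]}\rangle,\\ \mathbb E\langle\varepsilon'_t,z_{t+1}-z^*\rangle&=\mathbb E\langle\varepsilon'_t,z_{t+1}-z_t\rangle.\end{aligned} \tag{13}$$

**Saddle points.** Here $y_t=z_t$. With $d_t:=F(z_t)-F(z_{t-1})$, the stored differences telescope to
$$g_t=F(z_{t+1})+d_t-d_{t+1}+\varepsilon'_t+\sum_{\ell<H}\varepsilon_t^\ell.$$
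Since $d_0=0$, summation by parts and the Lipschitz bound give
$$\begin{aligned}\sum_{t<T}\langle d_t-d_{t+1},z_{t+1}-z^*\rangle&=\sum_{t<T}\langle d_t,z_{t+1}-z_t\rangle-\langle d_T,z_T-z^*\rangle\\&\ge-L\sum_{t<T}\|z_{t+1}-z_t\|^2-\frac L2\|z_T-z^*\|^2.\end{aligned}$$
Put $\varrho_{t,\ell}:=(\mathbb E\|z_{t+1}-z_t^{[\ell]}\|^2)^{1/2}$. By (4) and the triangle inequality,
$$(\mathbb E\|\varepsilon_t^\ell\|^2)^{1/2}\le L\beta_\ell(\varrho_{t,\ell}+\varrho_{t,\ell+1}).$$
By Cauchy–Schwarz, the first expression in (13) has absolute value at most
$$L\big(\tfrac32\beta_\ell\varrho_{t,\ell}^2+\beta_{\ell+1}\varrho_{t,\ell+1}^2\big).$$
Also $\mathbb E\|\varepsilon'_t\|^2\le L^2\mathbb E\|z_t-z_{t-1}\|^2$, so the absolute values of the second expression in (13) sum to at most $LZ_0$. Combining these bounds with strong monotonicity gives
$$\sum_{t<T}\mathbb E\langle g_t,z_{t+1}-z^*\rangle\ge\mu\sum_{t=1}^T\mathbb E\|z_t-z^*\|^2-\frac L2\mathbb E\|z_T-z^*\|^2-\frac{7L}2\sum_\ell Z_\ell.$$
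Since $\eta=1/(7L)$, Lemma 2 yields
$$\sum_{t=1}^T\mathbb E\|z_t-z^*\|^2\le\tfrac72\kappa(H+1)R^2.$$
We have $T\ge28(H+1)K$. By convexity, the average of the iterates has expected squared distance at most $R^2/2$ from $z^*$.

**Minimization.** Here $g_t=\nabla f(x_t)+\varepsilon'_t+\sum_{\ell<H}\varepsilon_t^\ell$. Put $\Delta(y):=f(y)-f(z^*)$ and
$$\mathcal B_{t,\ell}:=f(y_t^{[\ell]})-f(x_t)-\langle\nabla f(x_t),y_t^{[\ell]}-x_t\rangle\ge0.$$
Let $\gamma_\ell:=(1-\alpha)\beta_\ell/B$. Then $\beta_\ell/4\le\gamma_\ell\le\beta_\ell$ and $\alpha+\sum_\ell\gamma_\ell=1$.

We have $y_{t+1}=\alpha z_{t+1}+\sum_\ell\gamma_\ell y_t^{[\ell]}$ and $y_{t+1}-x_t=\alpha(z_{t+1}-z_t)$. Smoothness and convexity at $x_t$ therefore give
$$\Delta(y_{t+1})\le\sum_\ell\gamma_\ell\big(\Delta(y_t^{[\ell]})-\mathcal B_{t,\ell}\big)+\alpha\langle\nabla f(x_t),z_{t+1}-z^*\rangle+\frac{L\alpha^2}2\|z_{t+1}-z_t\|^2. \tag{14}$$
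Each convex $L$-smooth $f_i$ satisfies
$$\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2L\big(f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\big)$$
(Nesterov, 2004, Theorem 2.1.5). With (4), this gives
$$\mathbb E\|\varepsilon_t^\ell\|^2\le4L\beta_\ell^2\,\mathbb E(\mathcal B_{t,\ell}+\mathcal B_{t,\ell+1}),\qquad \mathbb E\|\varepsilon'_t\|^2\le2L\,\mathbb E\mathcal B_{t,0}.$$
By (13) and Young's inequality,
$$\begin{aligned}\alpha|\mathbb E\langle\varepsilon_t^\ell,z_{t+1}-z^*\rangle|&\le\frac{\beta_\ell}{12}\mathbb E(\mathcal B_{t,\ell}+\mathcal B_{t,\ell+1})+12L\alpha^2\beta_\ell\,\mathbb E\|z_{t+1}-z_t^{[\ell]}\|^2,\\ \alpha|\mathbb E\langle\varepsilon'_t,z_{t+1}-z^*\rangle|&\le\frac1{24}\mathbb E\mathcal B_{t,0}+12L\alpha^2\,\mathbb E\|z_{t+1}-z_t\|^2.\end{aligned}$$
The total coefficient of $\mathcal B_{t,\ell}$ in these bounds is at most $\beta_\ell/4\le\gamma_\ell$. The negative terms in (14) absorb it. By convexity,
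$$\sum_{t<T}\Delta(y_t^{[\ell]})\le2^\ell\Delta(y_0)+\sum_{t=1}^T\Delta(y_t).$$
Summing (14) and applying Lemma 2 now gives
$$\alpha\sum_{t=1}^T\mathbb E\Delta(y_t)\le(H+1)\Big(\Delta(y_0)+\frac\alpha{2\eta}R^2\Big)+\Big(\frac{49L\alpha^2}2-\frac\alpha{2\eta}\Big)\sum_\ell Z_\ell.$$
Our parameters satisfy $49L\alpha^2=\alpha/\eta=\mu$. Since $\mu R^2/2\le\Delta(y_0)$, the right side is at most $2(H+1)\Delta(y_0)$. As $\alpha T\ge4(H+1)$, convexity gives $\mathbb E\Delta(\hat z)\le\Delta(y_0)/2$.

**Cost.** An epoch makes $T/2^H\le1+T/N$ exact evaluations. By (3), they cost at most $2C+2T\Lambda$. By (4), the other polls have expected cost at most $150(H+1)T\Lambda$. Since $T<112nK$, an epoch costs $O(C+n^2K\Lambda)$ in expectation. The final broadcast costs at most $C$. This proves (6).

### C.2. The lower bound

Call a run *successful* if every agent has error at most $2\epsilon$. By Markov's inequality, an algorithm with accuracy $\epsilon$ is successful with probability at least $1/2$ on every instance.

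**Step 1: the term $C$.** Take $F_i(z)=\mu z-b_i$ in $\mathbb R^N$, where
$$b_i:=\mathbf 1+N^2(\mathbf e_i-\mathbf 1/N).$$
For $p=\infty$, regard this variable as $\theta$ and add a scalar dual variable with the term $-\mu w^2/2$. The solution is $\mathbf 1/\mu$, and in both classes the error is the relative squared distance.

The vector $\mathbf 1+\mathbf e_j-\mathbf 1/N$ is orthogonal to $b_i$ for all $i\ne j$. Its squared norm is at most $N+1$, and its inner product with $\mathbf 1$ is $N$. An agent that is not reached from $j$ by the arcs used in the run thus has error at least $N/(N+1)$. A successful run must therefore connect every agent to every other, and
$$\mathrm{OPT}_p\ge C/2. \tag{15}$$

Suppose next that, on some instance, every successful run has at least $m_0$ phases with budget $\Gamma'\le C$. Then $\mathrm{OPT}_p\ge(m_0\Gamma'-C)/2$. Adding (15) gives
$$\mathrm{OPT}_p\ge m_0\Gamma'/4. \tag{16}$$

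**Step 2: the term $K\Lambda$.** Take $r$ from Lemma 4 and $a,\sigma,\Gamma$ from Lemma 3. If $p=2$, assume for now that $\sigma^2\kappa\ge12$. The sequence in Lemma 6 then meets the hypotheses of Lemma 5.

Apply both lemmata with $\pi=1/25$, $\vartheta=1/2$ and $k_0=350m$. Every successful run satisfies $q^{700m}\le10\epsilon$. By (8) and $\epsilon\le1/100$,
$$m\ge\frac{\sigma K\ln(1/\epsilon)}{16800}.$$
Use (16) with $\Gamma'=\Gamma/(2n+1)$. Since $\sigma\Gamma\ge3\Lambda/64$,
$$\mathrm{OPT}_p=\Omega\Big(\frac{K\Lambda}n\log\frac1\epsilon\Big). \tag{17}$$

It remains to treat $p=2$ with $\sigma^2\kappa<12$. Scale $a$ by $\phi:=\sigma\sqrt{\kappa/12}<1$. This preserves the relative distances in Lemma 3 and makes $\|\phi a\|_\infty^2\le\kappa/12$. The scaled mean has norm $\phi\sigma$. For this family, the construction in Lemma 5 has $s/\mu=\phi^2$, so (10) gives $1/q\le1+2/\phi^2$. Hence
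$$\ln(1/q)\le2\ln(1+\sqrt2/\phi)\le3/\phi\le12/(\sigma K).$$
This is the bound on $q$ used above, so (17) holds in this case too.

**Step 3: the term $C\log(1/\epsilon)$.** Take $a_i=\mathbf e_i/4$ and $\Gamma=C/2$. Then $\sigma=1/(4\sqrt N)$. Every set of cost at most $\Gamma$ omits an agent, so Lemma 6 applies with $\pi=1/N$.

Lemma 5 shows that every successful run satisfies $N^{-m}q^{14m}\le5\epsilon$, where $1/q\le9\sqrt N$. Thus $m=\Omega(\log(1/\epsilon)/n)$. By (16),
$$\mathrm{OPT}_p=\Omega\Big(\frac C{n^2}\log\frac1\epsilon\Big).$$
Together with (15) and (17), this proves (7). ∎

## D. Proofs of the Remaining Results

**Proof of Corollary 1.** Delete all arcs with $x_e=0$. By Step 1 of Section C.2, the agents remain mutually reachable. For a positive cost vector $c$, let $y(c)$ be the expected arc loads of Algorithm 1 designed for $c$. These loads do not depend on the instance. Theorem 1 gives
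$$c^\top y(c)\le\Theta\,c^\top x$$
for a number $\Theta=O(n^3)$ that is independent of $c$.

Suppose the convex hull of the vectors $y(c)$ misses the open convex set $\{y:y_e<2\Theta x_e\text{ for all }e\}$. Separation gives a nonzero $c\ge0$ such that $c^\top y(c')\ge2\Theta c^\top x>0$ for every positive $c'$. But for $c'=c+\tau\mathbf 1$,
$$c^\top y(c')\le c'^\top y(c')\le\Theta\,c'^\top x.$$
Letting $\tau\downarrow0$ gives a contradiction. Some finite mixture therefore has loads below $2\Theta x$. ∎

**Proof of Theorem 2.** Split the fixed schedule into $m$ phases with budget $N/4$. At least $N/2$ agents are incident to no arc of $E_j$. Divide them into disjoint sets $X_j,Y_j$, each of size at least $N/6$.

Take $\sigma=1/6$. For $j\le m$, put $a^{2j-1}=\chi^{X_j}$ and $a^{2j}=\chi^{Y_j}$. Let all later families be $\chi^{[N]}$.

There is no walk from $X_j$ to $Y_j$ in $E_j$. By induction on $j$, in an admissible word with nonzero tensor, letter $2j$ has label at least $j+1$. Labels are at most $m$, so $\mathcal M_k=\{0\}$ for $k\ge2m$.

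Lemma 5 gives $q^{4m}\le5\epsilon$, and hence $m=\Omega(K\log(1/\epsilon))$. The schedule has at least $(m-1)N/4$ transmissions. By Step 1 of Section C.2, it also has at least $C\ge N$. The theorem follows. ∎

**Proof of Corollary 2.** Place the machine at the center of a two-way star, as a relay, with one component at each leaf. Give every arc cost $1/2$. An algorithm with $Q$ expected calls, followed by a broadcast, has expected cost $Q+N/2$. The instance in Step 1 of Section C.2 shows that $Q\ge N/2$ in the worst case.

All distances between distinct agents equal $1$. In the proof of Lemma 4, we thus have $\delta=1$ and may take $U^\pm=[N]$ with radius $\delta$ in place of $n\delta$. The factor $2n+1$ becomes $3$, and (17) holds without the division by $n$.

The lower bound proof of Proposition 1(a) applies to this star and gives $\Lambda_\infty\ge\sqrt{N/8}$. Hence
$$2Q\ge Q+N/2=\Omega\big(\sqrt N\kappa\log(1/\epsilon)\big).$$ ∎

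**Proof of Proposition 1.** The average of $k$ independent uniform members of a family has mean squared error at most $\|a\|_2^2/k$. So if any $k$ agents can be polled at cost $\Gamma$, then $e_{2,r}(\Gamma)\le k^{-1/2}$.

(a) Any $k$ agents can be polled at cost $2Dk$. Together with $e_{2,r}\le1$, this gives $e_{2,r}(\Gamma)\le2\sqrt{D/\Gamma}$. Only budgets $\Gamma<C\le2N$ matter, so $\Lambda_2\le\sqrt{8ND}$.

For the lower bound, a set of polling cost at most $N/2$ has at most $N/2$ members. The family $a_i=\mathbf e_i$ then gives $e_{\infty,r}(N/2)\ge(2N)^{-1/2}$ for every $r$.

(b) At most $N/4+1\le3N/4$ agents lie within distance $N/8$ of $r$. Assign zero to these agents and $\mathbf e_1$ to the rest. This shows $e_{\infty,r}(N/8)\ge1/4$.

(c) Given $k\le N$ agents, take the column cycle through $r$ and $\lceil\sqrt k\rceil$ row cycles, spaced as evenly as possible. For each given agent, add the column segment through it between two consecutive chosen rows. The cost is at most
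$$m+m\lceil\sqrt k\rceil+k(m/\sqrt k+1)\le5m\sqrt k.$$
For $5m\le\Gamma<C$, take $k=\lfloor(\Gamma/5m)^2\rfloor$. This gives $\Gamma e_{2,r}(\Gamma)\le5\sqrt2\,m$. Smaller budgets contribute at most $5m$.

(d) Let $u$ be the uniform probability vector on $[m]$. Let $\hat u$ and $\hat v$ be the empirical distributions of $k$ uniform rows and $k$ uniform columns, all independent. The weights
$$\xi:=\hat u\otimes u+u\otimes\hat v-\hat u\otimes\hat v$$
have polling cost at most $2k$. Their error is
$$\xi-u\otimes u=-(\hat u-u)\otimes(\hat v-u),$$
whose second moment matrix is at most $I/(k^2N)$. Hence $e_{2,r}(2k)\le1/k$, and $\Lambda_2\le4$.

In contrast, among $m$ independent uniform agents, each is alone in both its row and its column with probability $(1-1/m)^{2(m-1)}\ge\exp(-2)$. Every such agent other than the root needs its own line. Polling this sample therefore has expected cost $\Omega(m)$, as claimed in Section 4. ∎
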